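# Exact Orders for the Finite-Sample Risk of the Nearest Neighbor Rule with Unbounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact worst-case order of $|R_m-R_\infty|$, the distance between the finite-sample risk of the nearest neighbor rule and its limit, is determined for Hölder regression functions and densities of given smoothness and polynomial tail decay. The result covers every dimension, includes the logarithmic factors, and needs no lower bound on the density or on the mass of balls. For Lipschitz regression functions and $d\ge3$, the order is $m^{-2/d}$ for every log-concave density. We also find the limiting constant for a wide class of densities, and the exact orders for the exponential and normal distributions in dimensions one and two.

**Keywords:** Finite-sample risk, nearest neighbor rule, pattern recognition, rate of convergence, unbounded support.

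## 1 Introduction

In the two-class problem of pattern recognition, a label $\theta\in\{0,1\}$ has to be guessed from an observation $X\in\mathbb R^d$, with the help of $m$ independent copies of $(X,\theta)$. The nearest neighbor rule answers with the label of the training point closest to $X$. Its error probability $R_m$ tends to a limit $R_\infty$ which is at most twice the Bayes risk (see Cover and Hart [1], Devroye et al. [2]). We are concerned with the speed of this convergence.

For smooth problems, Taylor expansion leads to the order $m^{-2/d}$, e.g., Cover [3], Fukunaga and Hummels [4], Psaltis et al. [5], and Snapp and Venkatesh [6]. Recently, Viel et al. [7] and Azadkia et al. [8] obtained this order for biases of the same form under mild conditions on the boundary. They require a twice differentiable regression function and a Lipschitz density bounded away from zero on a compact support.

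Without such hypotheses, the usual tool is the nearest neighbor distance, e.g., Kulkarni and Posner [9], Kohler et al. [10], and Penrose and Yukich [11]. Rizk [12, Theorems 3.4 and 3.7] used it to bound $R_m-R_\infty$ for Lipschitz regression functions and unbounded support, assuming an exponential moment and a lower bound on the mass of balls. His bound is of order $m^{-1/d}$ at best; see also [13] for evaluations by Laplace's method. Viel [14] treats very general unbounded supports, but his bias bound for the unmodified nearest neighbor estimate is again $m^{-1/d}$ at best.

In this paper, we improve the theorems of [12] by using the near symmetry of the joint law of a point and its nearest neighbor. Let the regression function be $\alpha$-Hölder, let the density have $s\ge0$ derivatives in $L^1$, and let $P(|X|>r)=O(r^{-q})$. Our main result (Theorems 3.3 and 4.3) is that the worst-case order of $|R_m-R_\infty|$ is exactly $m^{-\rho}$, where
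$$\rho=\min\left\{\frac{2\alpha}{d},\ \frac{\alpha+s}{d+s+sd/q},\ \frac{q}{q+d}\right\},\tag{1}$$
except in two critical cases, where it is exactly $m^{-\rho}\log m$. We also give a bound for individual densities (Theorem 3.5) and the limit of $m^{2/d}(R_m-R_\infty)$ (Theorem 3.7). For the worst Lipschitz regression function, the comparison with [12] is as follows.

| Distribution | Order of the bound in [12] | Exact order |
|---|---|---|
| exponential, $d=1$ | $(\log m)/m$ | $1/m$ |
| normal, $d=1$ | $\sqrt{\log m}/m$ | $1/(m\sqrt{\log m})$ |
| exponential, $d=2$ | $m^{-1/2}$ | $(\log m)^2/m$ |
| normal, $d=2$ | $m^{-1/2}$ | $(\log m)/m$ |
| any log-concave, $d\ge3$ | $m^{-1/d}$ at best | $m^{-2/d}$ |

## 2 Nearest Neighbor Classification

Let $X$ have law $\mu$ and density $f$, and let $m\ge2$. We write $B(x,r)$ for the open Euclidean ball and $v_d$ for the volume of $B(0,1)$. Let $X'$ be the nearest neighbor of $X$ in the training sequence, and put
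$$d_m=|X-X'|,\qquad \eta(x)=P(\theta=1\mid X=x),\qquad\sigma^2=\eta(1-\eta),$$
so that $R_\infty=2E\sigma^2(X)$.

**Assumption 1.** For some $\lambda>0$ and $0<\alpha\le1$, the inequality $|\eta(x)-\eta(y)|\le\lambda|x-y|^\alpha$ holds on $\mathbb R^d$.

The function $\sigma^2$ then satisfies the same inequality. We study
$$\mathcal E_m(f)=\sup_\eta|R_m-R_\infty|,$$
the supremum being over all $\eta:\mathbb R^d\to[0,1]$ that satisfy Assumption 1. The letters $c,C$ denote positive constants depending only on $d$ and the parameters in the assumptions, and also on $f$ when a particular density is discussed. The symbol $\asymp$ means equality up to such constants for large $m$.

Put $p_{xy}=\mu(B(x,|x-y|))$ and define the antisymmetric kernel
$$\begin{aligned}k_m(x,y)&=mf(x)f(y)\left[(1-p_{xy})^{m-1}-(1-p_{yx})^{m-1}\right]\\&=m(m-1)f(x)f(y)(1-\bar p)^{m-2}(p_{yx}-p_{xy}),\end{aligned}\tag{2}$$
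where $\bar p$ lies between $p_{xy}$ and $p_{yx}$. The first identity below is that of [12, Lemma 2.1]; compare [9].

**Lemma 2.1.** With $T_m(g)=E[g(X')-g(X)]$, we have
$$R_m-R_\infty=E(\eta(X')-\eta(X))^2+T_m(\sigma^2).\tag{3}$$
For bounded measurable $g$ and any interval $I$,
$$E[g(X')-g(X);\,d_m\in I]=\frac12\iint_{|x-y|\in I}(g(y)-g(x))\,k_m(x,y)\,dx\,dy.\tag{4}$$

**Proof.** Given $X=x$ and $X'=y$, the error probability is
$$\eta(x)+\eta(y)-2\eta(x)\eta(y)=\sigma^2(x)+\sigma^2(y)+(\eta(y)-\eta(x))^2,$$
which gives (3). The pair $(X,X')$ has density $mf(x)f(y)(1-p_{xy})^{m-1}$. Write the left side of (4) as an integral, exchange $x$ and $y$, and average the two expressions. ∎

We estimate (4) one scale at a time. For $h>0$ put
$$t_h=\frac4{mv_dh^d},\qquad F_h(w)=\frac{\mu(B(w,h))}{v_dh^d},\qquad \Omega_h(w)=\inf_{a\in\mathbb R}\frac1{v_d(9h)^d}\int_{B(w,9h)}|f-a|,$$
$$P_h=P(d_m>2h),\qquad G_h=\int e^{-F_h(w)/t_h}\min\{t_h,\Omega_h(w)\}\,dw.$$

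**Lemma 2.2.** For every density $f$ and every $h>0$,
$$P_h\le\int F_h\,e^{-2F_h/t_h},\qquad\iint_{2h<|x-y|\le4h}|k_m|\le CG_h.$$

**Proof.** Write $t=t_h$ and let $|w-x|<h$. Since $B(w,h)\subset B(x,2h)$ and $m-1\ge m/2$,
$$(1-\mu(B(x,2h)))^{m-1}\le e^{-2F_h(w)/t}.\tag{5}$$
Averaging over $w\in B(x,h)$ and integrating against $f(x)\,dx$ gives the first inequality.

By antisymmetry, it suffices to prove the second one for the positive part $k_m^+$. Let $2h<|x-y|\le4h$. The balls defining $p_{xy}$ and $p_{yx}$ have equal volume and lie in $B(w,9h)$. Subtracting a constant from $f$ therefore does not change the difference of its integrals over them, and $m|p_{yx}-p_{xy}|\le C\Omega_h(w)/t$. The two forms in (2) give
$$k_m^+(x,y)\le Cmf(x)f(y)(1-p_{xy})^{m-2}\min\{1,\Omega_h(w)/t\}.$$
The integral of $(m-1)f(y)(1-p_{xy})^{m-2}$ over $|y-x|>2h$ is the left side of (5). Averaging over $w$ and integrating over $x$ as before, we obtain the bound
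$$C\int F_he^{-2F_h/t}\min\{1,\Omega_h/t\}.$$
This is at most $CG_h$, because $F_he^{-F_h/t}\le t$. ∎

In all sums over $h$, and throughout Section 3, $h$ takes the values $2^{-4},2^{-5},\dots$.

**Corollary 2.3.** Under Assumption 1, for $0\le\delta\le1/8$,
$$E[(\eta(X')-\eta(X))^2;\,d_m>\delta]\le C\sum_{h>\delta/4}h^{2\alpha}P_h,\tag{6}$$
$$\left|E[\sigma^2(X')-\sigma^2(X);\,d_m>\delta]\right|\le C\sum_{h>\delta/4}\left(h^{2\alpha}P_h+h^\alpha\min\{P_h,G_h\}\right).\tag{7}$$
In particular, $\mathcal E_m(f)$ is bounded by the right side of (7) with $\delta=0$.

**Proof.** The event $d_m>1/4$ contributes at most $P_{1/16}$ to each left side. Split the remaining range into the intervals $(2h,4h]$. Each contributes at most $Ch^{2\alpha}P_h$ to (6). Its contribution to (7) is at most $Ch^\alpha P_h$ directly, and at most $Ch^\alpha G_h$ by (4) and Lemma 2.2. The last assertion follows from (3). ∎

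**Lemma 2.4.** Let $f$ be bounded and belong to the Sobolev space $W^{1,1}(\mathbb R^d)$. For fixed $z$ and $y=x+m^{-1/d}z$,
$$m^{1/d-1}k_m(x,y)\longrightarrow k(x,z):=v_d|z|^df(x)^2e^{-v_d|z|^df(x)}\,z\cdot\nabla f(x)$$
in $L^1(dx)$, and the $L^1$ norms are at most $C|z|^{d+1}$. If $f\in C^1$, the convergence is also pointwise.

**Proof.** We have
$$m^{1+1/d}(p_{yx}-p_{xy})=\int_0^1\!\int_{|w|<|z|}z\cdot\nabla f\big(x+m^{-1/d}(w+uz)\big)\,dw\,du.$$
This function of $x$ has $L^1$ norm at most $v_d|z|^{d+1}\|\nabla f\|_1$. By continuity of translations, it tends to $v_d|z|^dz\cdot\nabla f$ in $L^1$. At Lebesgue points of $f$ we have $m\bar p\to v_d|z|^df(x)$. Hence the bounded factor $f(x)f(y)(1-\bar p)^{m-2}$ in (2) tends to $f^2e^{-v_d|z|^df}$ locally in measure, and the claim follows. For $f\in C^1$ all these limits are pointwise. ∎

## 3 Upper bounds for the finite-sample risk

In this section, we bound $P_h$ and $G_h$, first over smoothness classes and then for individual densities. Write $\Delta_vf=f(\cdot+v)-f$. Let $q>0$, $s\ge0$ and $M\ge2$. Put $n=1$ if $s\le1$, and $n=\lfloor s\rfloor+1$ if $s>1$.

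**Assumption 2.** (a) $P(|X|>r)\le Mr^{-q}$ for $r\ge1$.

(b) $\|\Delta_v^nf\|_1\le M|v|^s$ for $0<|v|\le1$.

Part (b) is void for $s=0$. For $s=1$ it means bounded variation, so jumps are allowed. We use the notation
$$\gamma=\frac q{q+d},\qquad b=\frac{\gamma(\alpha+s)}{s+\gamma d},\qquad\beta=\gamma\Big(1-\frac1s\Big)\ \ (s>1),\qquad\underline t=\min\{1,t\},$$
so that (1) reads $\rho=\min\{2\alpha/d,b,\gamma\}$.

For $s>1$, part (b) places $f$ in a ball of the Besov space $B^s_{1,\infty}$. By the Littlewood–Paley characterization of this space and Bernstein's inequality [15, Sections 2.5.12 and 1.3.2], we have $f=\sum_{j\ge0}f_j$ with smooth $f_j$ and $\|\nabla^if_j\|_1\le C2^{j(i-s)}$ for $0\le i\le n$. Thus, for $0<H\le1$, the function $U=\sum_{2^j\le1/H}f_j$ satisfies
$$\|f-U\|_1+H\|\nabla(f-U)\|_1+H^n\|\nabla^nU\|_1\le CH^s.\tag{8}$$

The next lemma shows that a smooth density has little variation where it is small. It is similar in spirit to the higher order Glaeser inequalities of Ghisi and Gobbino [16].

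**Lemma 3.1.** Under Assumption 2, let $F=f$ or $F=F_h$. For all $t>0$,
$$\int\min\{F,t\}\le C\underline t^{\,\gamma},\qquad\text{and, if }s>1,\qquad\int|\nabla F|e^{-F/t}\le C\underline t^{\,\beta}.$$

**Proof.** The first inequality holds for the density of any random vector within distance 2 of $X$. It is trivial for $t\ge1$. For $t<1$ the integral is at most $tv_d(r+2)^d+Mr^{-q}$, and we take $r=t^{-1/(q+d)}$.

For the second, put $H=\underline t^{\,\gamma/s}$. Averaging over balls preserves (8), so there is a smooth $U$ satisfying (8) with $F$ in place of $f$. Cut the lines parallel to a coordinate axis into the intervals $I=[jH,(j+1)H)$. On almost every such line $F$ is absolutely continuous; primes denote derivatives along it. Let $Q$ be the Taylor polynomial of $U'$ of degree $n-2$ at the left end of $I$. Then
$$e_I:=\int_I|F'-Q|\le\int_I|F'-U'|+H^{n-1}\int_I|U^{(n)}|.$$

We bound $\int_I|F'|e^{-F/t}$ in two ways. First, $I$ splits into at most $n-1$ intervals on which $Q$ has constant sign. On each of them $|F'|\le\pm F'+2|F'-Q|$, with that sign, and the integral of $\pm F'e^{-F/t}$ is at most $t$. This gives the bound $nt+2e_I$.

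Second, let $\tilde Q$ be the primitive of $Q$ that agrees with $F$ at the left end of $I$, so that $|F-\tilde Q|\le e_I$ on $I$. Equivalence of norms on polynomials gives $\int_I|Q|\le CH^{-1}\int_I|\tilde Q|$. Hence $\int_I|F'|\le C(\bar F+e_I)$, where $\bar F$ is the function equal on each $I$ to the mean of $F$ over $I$.

Take the smaller bound, sum over $I$, and integrate over the lines. By (8),
$$\int_{\mathbb R^d}|F'|e^{-F/t}\le\frac CH\int_{\mathbb R^d}\min\{\bar F,t\}+CH^{s-1}.$$
The first inequality applies to $\bar F$, so the right side is at most $C(\underline t^{\,\gamma}/H+H^{s-1})\le C\underline t^{\,\beta}$. Finally, sum over the axes. ∎

Put $\psi_t(a)=t(1-e^{-a/t})$. Since $1-e^{-u}\ge\frac12\min\{1,u\}$ for $u\ge0$, we have
$$e^{-a/t}\min\{t,|a'-a|\}\le2|\psi_t(a')-\psi_t(a)|\qquad(a,a'\ge0).\tag{9}$$

**Lemma 3.2.** Under Assumption 2, $P_h\le C\underline t_h^{\,\gamma}$. Moreover, $G_h\le Ch^s$ if $s\le1$, and $G_h\le C(h^s+h\,\underline t_h^{\,\beta})$ if $s>1$.

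**Proof.** The bound on $P_h$ follows from Lemmas 2.2 and 3.1. If $s\le1$, the choice $a=f(w)$ in the definition of $\Omega_h$ gives
$$G_h\le\int\Omega_h\le\sup_{|v|\le9h}\|\Delta_vf\|_1\le Ch^s.$$

Let $s>1$, and let $e(w)$ be the least mean value of $|f-Q|$ on $B(w,9h)$ over polynomials $Q$ of degree less than $n$. The Poincaré inequality of order $n$ and (8), with $H=h$, give
$$\int e(w)\,dw\le\|f-U\|_1+Ch^n\|\nabla^nU\|_1\le Ch^s.$$

Fix a finite set $Z\subset B(0,1)$ on which no nonzero polynomial of degree less than $n$ vanishes identically. Let $Q_h(w)$ be the mean of $Q$ over $B(w,h)$. It is a polynomial with the same top-degree part as $Q$. Therefore, if $Q_h(w+hz)=Q_h(w)$ for all $z\in Z$, then $Q$ is constant. By scaling and equivalence of norms on polynomials modulo constants,
$$\sup_{B(w,9h)}|Q-Q(w)|\le C\sum_{z\in Z}|Q_h(w+hz)-Q_h(w)|.$$
For the polynomial attaining $e(w)$ we have $|Q_h-F_h|\le Ce(w)$ on $B(w,h)$. Consequently
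$$\Omega_h(w)\le Ce(w)+C\sum_{z\in Z}|F_h(w+hz)-F_h(w)|.$$
With $t=t_h$, inequality (9) now yields
$$G_h\le Ch^s+C\sum_{z\in Z}\|\Delta_{hz}\psi_t(F_h)\|_1\le Ch^s+Ch\int|\nabla F_h|e^{-F_h/t},$$
and Lemma 3.1 completes the proof. ∎

Put $\kappa=1$ if $\alpha=\gamma d$, or if $\alpha=1$ and $b=2/d$. Otherwise put $\kappa=0$.

**Theorem 3.3.** Under Assumptions 1 and 2, for all $d\ge1$ and $m\ge2$,
$$|R_m-R_\infty|\le Cm^{-\rho}(\log m)^\kappa,$$
where $C$ depends only on $d,\alpha,\lambda,s,q,M$.

**Proof.** Let $a(h)=\min\{1,(mh^d)^{-\gamma}\}$ and $h_*=m^{-\gamma/(s+\gamma d)}$. Then $h_*\ge m^{-1/d}$, $a(h_*)=h_*^s$ and $h_*^{\alpha+s}=m^{-b}$. Also $a(h)\le h^s$ for $h\ge h_*$. By Corollary 2.3 and Lemma 3.2, $\mathcal E_m(f)\le C(S_1+S_2+S_3)$, where
$$S_1=\sum_hh^{2\alpha}a(h),\qquad S_2=\sum_hh^\alpha\min\{a(h),h^s\},\qquad S_3=\sum_{h\le h_*}h^{1+\alpha}a(h)^{1-1/s},$$
and $S_3$ is omitted if $s\le1$. The sums are geometric between the break points $m^{-1/d}$, $h_*$ and $1$. Hence
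$$S_1\le C(m^{-2\alpha/d}+m^{-\gamma}),\quad S_2\le C(m^{-b}+m^{-\gamma}),\quad S_3\le C(m^{-(1+\alpha)/d}+m^{-b}),$$
except that a factor $\log m$ appears when a ratio equals one. This happens in three cases.

- For $S_1$, when $2\alpha=\gamma d$. Then $b<\gamma=2\alpha/d$, and the logarithm is absorbed by $m^{-b}$.
- For $S_2$, when $\alpha=\gamma d$. Then $\kappa=1$.
- For $S_3$, when $b=(1+\alpha)/d$. If $\alpha<1$, the logarithm is absorbed by $m^{-2\alpha/d}$. If $\alpha=1$, then $\kappa=1$. ∎

For $\alpha=1$ and $d\ge2$, the case $s=0$ gives the order $m^{-1/d}$ of [12] under the single condition $q>d/(d-1)$. Under the same tail condition, every $s>0$ gives a strictly larger exponent. The order $m^{-2/d}$ is reached when $s>1$ and $\beta>2/d$.

Note that the method also applies in the classical situation where $\mu(B(x,r))\ge cr^d$ for $r\le1$ and $x$ in the support. For $m\ge4$, inequality (5), and with it both bounds of Lemma 2.2, then gains a factor $e^{-cmh^d}$. Assumption 2(b) with $s=\alpha$ gives $\mathcal E_m(f)\le C\sum_hh^{2\alpha}e^{-cmh^d}\le Cm^{-2\alpha/d}$. For the densities of [8], a Lipschitz regression function thus suffices for the order $m^{-2/d}$.

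We now turn to individual densities. Fix a version of $f$ and put
$$V(\tau)=\sup_{0<r\le1}\frac1r\int\Big(\sup_{B(w,r)}\min\{f,\tau\}-\inf_{B(w,r)}\min\{f,\tau\}\Big)dw,\qquad W(t)=\int_0^\infty V(\tau)\frac{e^{-\tau/t}}t\,d\tau.$$
Thus $V(\tau)$ is a generalized variation of $\min\{f,\tau\}$ of the kind introduced by Keller [17]. It is nondecreasing in $\tau$, and may be infinite.

**Lemma 3.4.** For every density $f$,
$$G_h\le ChW(t_h),\qquad P_h\le\int fe^{-2f/t_h}+ChW(t_h).$$

**Proof.** Let $t=t_h$, and let $a_-,a_+$ be the infimum and supremum of $f$ on $B(w,9h)$. Put $D(w)=\psi_t(a_+)-\psi_t(a_-)$. The identity $\psi_t(a)=\int_0^\infty\min\{a,\tau\}t^{-1}e^{-\tau/t}d\tau$ gives $\int D\le9hW(t)$.

Both $f(w)$ and $F_h(w)$ lie in $[a_-,a_+]$, and $\Omega_h(w)\le a_+-a_-$. By (9), the integrand of $G_h$ is at most $2D$. The derivative of $a\mapsto ae^{-2a/t}$ is at most $\psi_t'(a)$ in absolute value, so $F_he^{-2F_h/t}\le fe^{-2f/t}+D$. Now apply Lemma 2.2. ∎

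**Theorem 3.5.** Under Assumption 1, for every density $f$ and all $m\ge2$,
$$|R_m-R_\infty|\le C\int f\min\{1,(mf)^{-2\alpha/d}\}\,dx+Cm^{-(1+\alpha)/d}\int_{1/m}^\infty\frac{V(\tau)}{\tau^{1+(1+\alpha)/d}}\,d\tau,\tag{10}$$
where $C$ depends only on $d,\alpha,\lambda$.

**Proof.** Substitute Lemma 3.4 in Corollary 2.3, and use
$$\sum_hh^{2\alpha}e^{-2a/t_h}\le C\min\{1,(ma)^{-2\alpha/d}\},\qquad\sum_hh^{1+\alpha}\frac{e^{-\tau/t_h}}{t_h}\le Cm\min\{1,(m\tau)^{-1-(1+\alpha)/d}\}.$$
The range $\tau<1/m$ contributes at most $CV(1/m)$. Since $V$ is nondecreasing, this is absorbed by the last term of (10). ∎

**Corollary 3.6.** Let $\alpha=1$ and let $f$ be log-concave. Then $\mathcal E_m(f)$ is $O(1/m)$ for $d=1$, $O((\log m)^2/m)$ for $d=2$, and $O(m^{-2/d})$ for $d\ge3$.

**Proof.** The integral defining $V(\tau)$ is at most the integral, over $0<u<\tau$, of the volume of the $r$-neighborhood of $\partial\{f>u\}$. For a convex set in a ball of radius $L\ge1$, this volume is at most $CrL^{d-1}$. A log-concave density has convex level sets and satisfies $f(x)\le Ce^{-c|x|}$ [18, Lemma 1]. Hence $V$ is bounded and $V(\tau)\le C\tau\log^{d-1}(e+1/\tau)$. This gives the stated orders for the second term of (10).

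The first term is at most $Cm^{-2/d}\int f^{1-2/d}$ for $d\ge3$. For $d=2$ it is $C\int\min\{f,1/m\}=O((\log m)^2/m)$. For $d=1$, log-concavity gives $f(x+u)\le f(x)e^{-cu}$ for all large $x$ and all $u\ge0$, and similarly in the left tail. So $\mu\{f\le\tau\}\le C\tau$, and the first term is at most $C\sum_{j\ge0}4^{-j}\mu\{f\le2^{j+1}/m\}\le C/m$. ∎

The next theorem extends the leading term of the classical expansion [4, 5] to Lipschitz regression functions and to densities that may have zeros and unbounded support.

**Theorem 3.7.** Let $d\ge3$, let $\eta$ be Lipschitz, and let $f\in W^{1,1}(\mathbb R^d)$ be bounded. Suppose that either

(i) Assumption 2 holds with $s>1$ and $\beta>2/d$, or

(ii) $\int f^{1-2/d}<\infty$ and $\int_0^\infty V(\tau)\tau^{-1-2/d}d\tau<\infty$.

Then
$$\lim_{m\to\infty}m^{2/d}(R_m-R_\infty)=\frac{\Gamma(1+2/d)}{d\,v_d^{2/d}}\int_{f>0}\Big(f^{1-2/d}|\nabla\eta|^2+\frac{d+2}{2d}f^{-2/d}\,\nabla f\cdot\nabla\sigma^2\Big)dx.\tag{11}$$

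**Proof.** The functions $f^{1-2/d}$ and $f^{-2/d}|\nabla f|$ are integrable on $\{f>0\}$. To see this, split according to the dyadic size of $f$. In case (i) use Lemma 3.1. In case (ii) use $\int_{f<\tau}|\partial_if|\le V(\tau)$, which follows by taking difference quotients of $\min\{f,\tau\}$.

Fix $L\ge1$ and split both terms of (3) at $d_m=\delta:=Lm^{-1/d}$. In the part with $d_m\le\delta$, substitute $y=x+m^{-1/d}z$. Since $\eta$ is differentiable almost everywhere, (4), Lemma 2.4 and dominated convergence show that $m^{2/d}$ times this part tends to
$$\iint_{|z|\le L}\Big[(z\cdot\nabla\eta)^2f^2e^{-v_d|z|^df}+\tfrac12(z\cdot\nabla\sigma^2)\,k(x,z)\Big]dz\,dx.$$
As $L\to\infty$, this tends to the right side of (11), by polar coordinates and the substitution $\zeta=v_d|z|^df(x)$.

It remains to bound $m^{2/d}$ times the part with $d_m>\delta$, for which we use Corollary 2.3. For $h>\delta/4$, the numbers $t_h$ form a geometric progression bounded by $\varepsilon:=CL^{-d}$, and $m^{2/d}h^2=Ct_h^{-2/d}$.

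In case (i) we have $\gamma>\beta>2/d$ and $b>2/d$. For large $L$, Lemma 3.2 gives the bound
$$C\sum_{h>\delta/4}\big(t_h^{\gamma-2/d}+t_h^{\beta-2/d}\big)+Cm^{2/d}S_2\le C\varepsilon^{\beta-2/d}+o(1).$$
In case (ii), Lemma 3.4 gives the bound
$$C\int f^{1-2/d}e^{-f/\varepsilon}dx+C\int_0^\infty V(\tau)\tau^{-1-2/d}e^{-\tau/(2\varepsilon)}d\tau.$$
Both bounds vanish when we let $m\to\infty$ and then $L\to\infty$. ∎

Condition (i) holds for every density in the Schwartz class, in particular for all finite mixtures of nondegenerate normal densities.

## 4 Lower bounds for the finite-sample risk

In this section, we show that Theorem 3.3 is sharp for all values of $d,\alpha,s,q$, and then treat the four examples of [12]. There is one lemma for each term of (3).

**Lemma 4.1.** For every density $f$ and every $0<H\le1$,
$$\mathcal E_m(f)\ge cH^{2\alpha}E\min\{1,d_m^2/H^2\}.$$
In particular, $\mathcal E_m(f)\ge cm^{-2\alpha/d}$ for each bounded $f$.

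**Proof.** Let $\epsilon=\min\{1,\lambda\}/2$ and
$$\eta(x)=\tfrac12+\epsilon H^\alpha\cos(\xi\cdot x/H+\varphi),$$
where $\xi$ and $\varphi$ are independent and uniform on $B(0,1)$ and $[0,2\pi]$. Every realization satisfies Assumption 1. The mean of $\sigma^2(x)$ over $\varphi$ does not depend on $x$, so $T_m(\sigma^2)$ has mean zero. The mean of $(\eta(x)-\eta(y))^2$ is
$$\epsilon^2H^{2\alpha}E[1-\cos(\xi\cdot(x-y)/H)]\ge cH^{2\alpha}\min\{1,|x-y|^2/H^2\}.$$
Averaging (3) proves the first claim. For bounded $f$, take $H=cm^{-1/d}$ with $c$ so small that $P(d_m\ge H)\ge1-mv_dH^d\|f\|_\infty\ge1/2$. ∎

Together with Corollary 3.6, this gives $\mathcal E_m(f)\asymp m^{-2/d}$ for $\alpha=1$, $d\ge3$ and every log-concave $f$.

If $f$ is a nonincreasing function of $|x|$, then so is $\mu(B(x,r))$, since $f$ is a mixture of uniform densities on centered balls. If $g$ is also a nonincreasing function of $|x|$, it follows from (2) that
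$$(g(y)-g(x))\,k_m(x,y)\ge0\quad\text{for all }x,y.\tag{12}$$

As is customary in lower bounds for classification, e.g., Gadat et al. [19], we build densities from many small bumps. Fix a $C^\infty$ density $\phi$ that is a nonincreasing function of $|x|$ and vanishes outside $B(0,1)$.

**Lemma 4.2.** There is a constant $K\ge8$, depending only on $\phi$, with the following property. Let
$$f(x)=\sum_ip_iH_i^{-d}\phi\big((x-x_i)/H_i\big)$$
be a finite mixture with $H_i\le1$, $mp_i\ge K$, and disjoint balls $B(x_i,4H_i)$. Then
$$\mathcal E_m(f)\ge c\sum_ip_iH_i^\alpha(mp_i)^{-2/d}.$$

**Proof.** Let $a_j$ be the value of $T_j(\phi)$ when the density is $\phi$ itself. By (4) and (12), $a_j\ge0$ for all $j\ge1$. Lemma 2.4 and Fatou's lemma give
$$\liminf_{j\to\infty} j^{2/d}a_j\ge\frac12\iint v_d|z|^d\phi^2e^{-v_d|z|^d\phi}(z\cdot\nabla\phi)^2\,dz\,dx>0.$$

Put $g(x)=\max_iH_i^\alpha\phi((x-x_i)/H_i)$. Then $0\le g\le C$ and $|g(x)-g(y)|\le C|x-y|^\alpha$. For a small constant $\epsilon>0$, the function $\eta=(1-\sqrt{1-4\epsilon g})/2$ satisfies Assumption 1 and has $\sigma^2=\epsilon g$. By (3), $\mathcal E_m(f)\ge\epsilon T_m(g)$.

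Condition on $X$ lying in the $i$th bump, and on the number $N$ of training points in that bump. If $N\ge1$, then $X'$ lies in the same bump, and by scaling the conditional mean of $g(X')-g(X)$ is $H_i^\alpha a_N$. If $N=0$, it is at least $-CH_i^\alpha$. The variable $N$ is binomial with parameters $m,p_i$, so Chebyshev's inequality gives $P(mp_i/2\le N\le2mp_i)\ge1/2$. For large $K$ we obtain
$$T_m(g)\ge\sum_ip_iH_i^\alpha\big(c(mp_i)^{-2/d}-Ce^{-mp_i}\big).$$
Increasing $K$ absorbs the exponential term. ∎

**Theorem 4.3.** Let $d\ge1$, $0<\alpha\le1$, $\lambda>0$, $s\ge0$ and $q>0$. There is $M_0=M_0(d,s,q)$ such that, for $M\ge M_0$,
$$\sup_f\mathcal E_m(f)\asymp m^{-\rho}(\log m)^\kappa,$$
where the supremum is over all densities satisfying Assumption 2.

**Proof.** The upper bound is Theorem 3.3. Lemma 4.1 with $f=\phi$ gives the lower bound $cm^{-2\alpha/d}$. For the other terms we use densities built in layers.

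Let $t$ run over negative powers of 2, and fix $t_0\le1$ with $\sum_{t\le t_0}t^\gamma\le1/4$. Choose a finite set $\mathcal T$ of values $t\le t_0$, and radii $H_t\le1$. Layer $t$ consists of $\lceil t^{\gamma-1}H_t^{-d}\rceil$ bumps, each of radius $H_t$ and mass $tH_t^d$. Its total mass is between $t^\gamma$ and $2t^\gamma$. With the spacing required in Lemma 4.2, it fits in a cube of side $Ct^{(\gamma-1)/d}=Ct^{-\gamma/q}$.

Give the remaining mass, which is at least $1/2$, to a bump of radius 1 at the origin. Place the cubes in a row next to $B(0,4)$, in order of decreasing $t$. Layer $t$ then lies within distance $Ct^{-\gamma/q}$ of the origin. Hence $P(|X|>r)\le Cr^{-q}$, which is Assumption 2(a). Moreover,
$$\|\Delta_v^nf\|_1\le C|v|^n+C\sum_{t\in\mathcal T}t^\gamma\min\{1,|v|/H_t\}^n.\tag{13}$$
Put $t_*=m^{-s/(s+\gamma d)}$ and let $m$ be large.

*First choice.* Take all $t$ with $K/m\le t\le\min\{t_0,t_*\}$, and $H_t=(K/(mt))^{1/d}$. Since $n\ge s$, the sum in (13) is at most
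$$|v|^s\sum_{t\le t_*}t^\gamma(mt)^{s/d}\le C|v|^s,$$
so Assumption 2(b) holds. Every bump in the layers has mass $K/m$, and Lemma 4.2 gives
$$\mathcal E_m(f)\ge c\sum_{t\in\mathcal T}t^\gamma(mt)^{-\alpha/d}.$$
The term with the smallest $t$ is of order $m^{-\gamma}$, and the term with the largest $t$ is of order $m^{-b}$. If $\alpha=\gamma d$, all terms equal $m^{-\gamma}=m^{-\rho}$, and their number is of order $\log m$.

*Second choice.* Only the case $\alpha=1$, $b=2/d$ remains. Here $s>1$ and $\beta=\rho=2/d$. Take all $t$ with $Kt_*\le t\le t_0$, and $H_t=t^{\gamma/s}$. The sum in (13) is $\sum_tH_t^s\min\{1,|v|/H_t\}^n$, which is at most $C|v|^s$ because $n>s$. Also $mtH_t^d=(t/t_*)^{1+\gamma d/s}\ge K$. Lemma 4.2 gives
$$\mathcal E_m(f)\ge c\sum_{t\in\mathcal T}t^\gamma H_t(mtH_t^d)^{-2/d}=cm^{-2/d}\sum_{t\in\mathcal T}t^{\beta-2/d}\ge cm^{-2/d}\log m.\qquad∎$$

In the following examples the density is fixed and $\alpha=1$.

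**Example 1:** Let $f(x)=e^{-x}$, $x>0$. Then $\mathcal E_m(f)\asymp1/m$. The upper bound is Corollary 3.6. The lower bound follows from Lemma 4.1 with $H=1$, since
$$P(d_m>1)\ge P(X>1+\log m)\,P(X\le\log m)^m\ge c/m.$$

**Example 2:** Let $f$ be the standard normal density on $\mathbb R$. Then $\mathcal E_m(f)\asymp1/(m\sqrt{\log m})$. The upper bound is proved in Appendix A. For the lower bound, define $a>0$ by $f(a)=a/m$, so that $a\asymp\sqrt{\log m}$, and take
$$\eta(x)=\min\{\lambda,1/4\}\min\{1,(a+2/a-|x|)^+\}.$$
On $[a-4/a,a+8/a]$ we have $f\asymp a/m$ and $-f'\asymp a^2/m$. Let $y\in[a,a+1/a]$ and $x\in[a+3/a,a+4/a]$. Then $p_{xy}$, $p_{yx}$ and $p_{yx}-p_{xy}$ are all of order $1/m$, so $k_m(x,y)\asymp a^2/m$. Also $\sigma^2(y)-\sigma^2(x)\ge c/a$. By (3), (4) and (12), this square of area $a^{-2}$ already gives $R_m-R_\infty\ge c/(ma)$.

**Example 3:** Let $f(x)=e^{-x_1-x_2}$, $x_1,x_2>0$. Then $\mathcal E_m(f)\asymp(\log m)^2/m$. The upper bound is Corollary 3.6. If $f(x)\ge1/m$ and $r=c(mf(x))^{-1/2}$, then $f\le Cf(x)$ on $B(x,r)$. For small $c$ it follows that $P(d_m\ge r\mid X=x)\ge1/2$. Lemma 4.1 with $H=1$ gives
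$$\mathcal E_m(f)\ge\frac cm\operatorname{vol}\{f\ge1/m\}\ge\frac{c(\log m)^2}m.$$

**Example 4:** Let $f$ be the standard normal density on $\mathbb R^2$. Then $\mathcal E_m(f)\asymp(\log m)/m$. The lower bound argument of Example 3 applies on the set $\{f\ge m^{-1/2}\}$, because $r|x|$ is bounded there, and this set has area of order $\log m$. The upper bound is proved in Appendix B.

**Conclusion.** The worst-case order of $|R_m-R_\infty|$ under Assumptions 1 and 2 is $m^{-\rho}(\log m)^\kappa$. The three terms of (1) come from the roughness of the regression function, the variation of the density where it is small, and the tail. For Lipschitz regression functions, $d\ge2$ and light tails, the order $m^{-1/d}$ obtained from the expected nearest neighbor distance is sharp only for the class with $s=0$. Our constants, apart from the limit (11), are not explicit. The distributions attaining the lower bounds may depend on $m$, whereas (11) describes a fixed distribution.

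## Appendix

Put $\ell=\sqrt{\log m}$ and let $m$ be large. The standard normal density in dimension one or two satisfies $\mu\{f\le\tau\}\le C\tau$, and therefore
$$\int fe^{-af}\le C/a\qquad(a>0).\tag{14}$$

**A. Proof of the upper bound in Example 2.**

We start from $P_h\le\int f(x)e^{-m\mu(B(x,2h))}dx$. For $|x|\ge\ell$, the points of $B(x,2h)$ with absolute value at most $|x|-h$ give $\mu(B(x,2h))\ge chf(x)e^{\ell h}$. In this range $f\le|f'|/\ell$, so $\int_{|x|\ge\ell}fe^{-af}\le2/(a\ell)$ for every $a>0$. For $|x|<\ell$ we have $\mu(B(x,2h))\ge chf(x)$ and $f(x)\ge cm^{-1/2}$. Using (14) in the second range, we obtain
$$P_h\le\frac C{mh}\Big(\frac{e^{-\ell h}}\ell+e^{-c\sqrt m\,h}\Big).$$
Since $V(\tau)\le C\tau$, Lemma 3.4 gives $G_h\le C/m$. By Corollary 2.3,
$$\mathcal E_m(f)\le C\sum_{h\le1/\ell}\frac hm+C\sum_{h>1/\ell}hP_h\le\frac C{m\ell}.$$

**B. Proof of the upper bound in Example 4.**

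As in Corollary 3.6, $V(\tau)\le C\tau\sqrt{\log(e+1/\tau)}$. Since $t_h\ge1/m$, this gives $W(t_h)\le C\ell t_h$. By Lemma 3.4 and (14),
$$h^2P_h\le C\min\{h^2,1/m\}+Ch\ell/m,\qquad hG_h\le C\ell/m.$$
By (6), the first term of (3) is $O(\ell^2/m)$. Take $\delta=\ell^{-2}$. The sum in (7) then has $O(\log\ell)$ terms, each $O(\ell/m)$. It remains to treat the part of $T_m(\sigma^2)$ with $d_m\le\delta$. By (4) and integration along segments, this part equals $\int\nabla\sigma^2\cdot J$, where
$$J(z)=\frac12\int_0^1\!\int_{|v|\le\delta}v\,k_m\big(z-uv,z+(1-u)v\big)\,dv\,du.$$
The kernel $|k_m|$ is at most the sum of the densities of $(X,X')$ and $(X',X)$. If $|z|>3\ell$, both of its arguments have norm above $2\ell$. Hence
$$\int_{|z|>3\ell}|J|\le P(|X|>2\ell)=m^{-2}.$$

Now let $|z|\le3\ell$, $r=|v|\le\delta$ and $\zeta=\pi mr^2f(z)$. On $B(z,2r)$ we have
$$f=f(z)(1+O(\ell r)),\qquad\nabla f=-zf(z)+O(\ell^2rf(z)).$$
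For $x=z-uv$ and $y=x+v$, the factors in (2) therefore satisfy
$$p_{yx}-p_{xy}=-\pi r^2f(z)\big(v\cdot z+O(\ell^2r^2)\big),\qquad(1-\bar p)^{m-2}=e^{-\zeta}+O(\ell re^{-\zeta/2}).$$
Since $\zeta^3e^{-\zeta/2}$ is bounded,
$$k_m(x,y)=-m(m-1)\pi r^2f(z)^3e^{-\zeta}\,v\cdot z+O\Big(\frac{\ell^2}{mr^2}\Big).$$
Integrating over $v$ and using $\ell^2\delta=1$, we obtain
$$J(z)=-\frac{m-1}{4\pi m^2}\,z\,\Phi(|z|)+O\Big(\frac1m\Big),\qquad\Phi(|z|)=\int_0^{\pi m\delta^2f(z)}\zeta^2e^{-\zeta}d\zeta.$$
The error term contributes $O(\ell^2/m)$ on the disc $|z|\le3\ell$. The function $\Phi$ is decreasing with values in $[0,2]$, and $\sigma^2$ is bounded. Integration by parts on the disc gives
$$\left|\int_{|z|\le3\ell}\nabla\sigma^2(z)\cdot z\,\Phi(|z|)\,dz\right|\le C\ell^2+C\int_0^{3\ell}\big(2r\Phi(r)+r^2|\Phi'(r)|\big)dr\le C\ell^2.$$
Hence $\mathcal E_m(f)\le C\ell^2/m=C(\log m)/m$.

## References

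[1] T. M. Cover, P. E. Hart, Nearest neighbor pattern classification, IEEE Trans. Inform. Theory, 13, 21–27 (1967).

[2] L. Devroye, L. Györfi, G. Lugosi, A probabilistic theory of pattern recognition, Springer, New York (1996).

[3] T. M. Cover, Rates of convergence for nearest neighbor procedures, Proc. Hawaii Int. Conf. on System Sciences, 413–415 (1968).

[4] K. Fukunaga, D. M. Hummels, Bias of nearest neighbor error estimates, IEEE Trans. Pattern Anal. Mach. Intell., 9, 103–112 (1987).

[5] D. Psaltis, R. R. Snapp, S. S. Venkatesh, On the finite sample performance of the nearest neighbor classifier, IEEE Trans. Inform. Theory, 40, 820–837 (1994).

[6] R. R. Snapp, S. S. Venkatesh, Asymptotic expansions of the k nearest neighbor risk, Ann. Statist., 26, 850–878 (1998).

[7] S. Viel, L. Truquet, I. Yamane, Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity, arXiv:2504.21633 (2025).

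[8] M. Azadkia, L. Chen, F. Han, Bias correction for Chatterjee's graph-based correlation coefficient, arXiv:2508.09040 (version of January 2026).

[9] S. R. Kulkarni, S. E. Posner, Rates of convergence of nearest neighbor estimation under arbitrary sampling, IEEE Trans. Inform. Theory, 41, 1028–1039 (1995).

[10] M. Kohler, A. Krzyżak, H. Walk, Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data, J. Multivariate Anal., 97, 311–323 (2006).

[11] M. D. Penrose, J. E. Yukich, Laws of large numbers and nearest neighbor distances, arXiv:0911.0331 (2009).

[12] M. M. Rizk, Some contributions to the risk of the nearest neighbor rules, Inf. Sci. Lett., 11 (6), Article 10 (2022).

[13] M. M. Rizk, On the asymptotic evaluation of the finite-sample risk of the nearest neighbor classifier, Appl. Math. Inf. Sci., 16 (4), Article 12 (2022).

[14] S. Viel, Nearest-neighbour matching on unbounded supports and covariate shift transfer, arXiv:2605.16027 (2026).

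[15] H. Triebel, Theory of function spaces, Birkhäuser, Basel (1983).

[16] M. Ghisi, M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5), 12, 1001–1021 (2013).

[17] G. Keller, Generalized bounded variation and applications to piecewise monotonic transformations, Z. Wahrsch. Verw. Gebiete, 69, 461–478 (1985).

[18] M. Cule, R. Samworth, Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density, Electron. J. Stat., 4, 254–270 (2010).

[19] S. Gadat, T. Klein, C. Marteau, Classification in general finite dimensional spaces with the k-nearest neighbor rule, Ann. Statist., 44, 982–1009 (2016).
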